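# Randomly Pruned Graphs Can Be Canonically Labeled in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph isomorphism becomes easy once a few uniformly random vertex pairs are flipped. Whether the same holds when noise can only delete edges, or only add them, has remained open for arbitrary base graphs. We show that it does. If each edge of an arbitrary $n$-vertex graph is deleted independently with probability $\rho\le 1/2$, then with high probability the result is canonically labeled in time $n^{O(1)}\exp((\log(1/\rho))^{O(1)})$. This gives polynomial time for every random graph with independent edges whose probabilities are bounded away from one. The proof carries the pair-separation argument behind expressive lottery tickets from masked weight matrices to masked adjacency matrices. No fixed-dimensional Weisfeiler-Leman test suffices, and a polynomial dependence on $1/\rho$ would put graph isomorphism in P.

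## 1 Introduction

The Weisfeiler-Leman test (1-WL) bounds the expressivity of message-passing networks and is the basic step of practical isomorphism solvers. It canonically labels almost all graphs (Babai et al., 1980). For worst-case inputs, Babai (2016; 2019) gave quasipolynomial algorithms, and a recent preprint announces an $n^{o(\log n)}$ test (arXiv:2612.39483). No polynomial bound is known.

Smoothed analysis (Spielman & Teng, 2004) lies between these settings: an adversary chooses a graph, which is then perturbed at random. Gaudio et al. (2025) studied two perturbations, adding random edges and flipping random pairs. They obtained polynomial time for base graphs with small 2-neighborhoods and asked whether this class can be enlarged. Anastos et al. (2025) removed the restriction for flips. To our knowledge, the one-sided case has remained open for arbitrary base graphs. After complementation it reads:

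> Can every graph be canonically labeled in polynomial time after a small random fraction of its edges has been deleted?

Flipping overlays a random expander on the input, and its analysis uses that expansion. Deletion creates none. It also preserves sparsity and planarity, and cannot hide the geometry chosen by the adversary.

Our approach comes from network pruning. Kummer et al. (2026), building on Kummer et al. (2025), study when a Bernoulli mask on the weights preserves relational WL expressivity. Their key observation is that two inputs collide with probability exponentially small in the number of mask bits that their difference reaches. This is enough for a union bound over all pairs that occur. We put the mask on the adjacency matrix and use the contrapositive: if two vertices do collide, their difference reaches very little of the graph. This yields enough structure for an algorithm.

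**Related work.** Polynomial-time canonical labeling of $\mathbb G(n,p)$ for every $p$ was completed by Anastos et al. (2025) and Verbitsky & Zhukovskii (2024). Isaev et al. (2026) treat random regular graphs.

The closest work is Anastos et al. (2025). They also explore the region in which walks from two vertices differ, and apply anticoncentration to buckets of degrees. Degree buckets appear earlier in Czajka & Pandurangan (2008), and distance profiles in Bollobás (1982). Our final step uses the orbit-by-orbit method of Babai & Luks (1983). It represents subgraphs by cosets of labelings, as in Schweitzer & Wiebking (2019).

**Contributions.** We (i) answer the question above, with no assumption on the base graph, (ii) deduce the same bound for edge additions and for inhomogeneous random graphs, and (iii) identify two barriers to improving the result. The main new ingredient is a description of the collisions that survive pruning, which needs no expansion, regularity or degree bound.

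## 2 Preliminaries

**Graphs and pruning.** Graphs are finite and simple. The *host* $G$ has $n$ vertices, and $0<\rho\le1/2$. Each host edge $e$ has an independent mask bit $\xi_e$, equal to $0$ with probability $\rho$. The *pruned graph* $H$ consists of the edges with $\xi_e=1$, and $A$ is its adjacency matrix. We write $N_G[U]$ for the closed neighborhood of $U$, and $B_H(v,r)$ for the induced ball of radius $r$, rooted at $v$.

**Relational Weisfeiler-Leman.** Given several binary relations, a round of 1-RWL recolors each vertex by its old color and, for each relation, the multiset of its neighbors' colors (Barceló et al., 2022). A stable coloring is *equitable*: vertices of one color have equally many neighbors of each color in each relation. We write $u\sim u'$ if $u\ne u'$ and ordinary 1-WL on $H$ never separates them. This holds for any two distinct vertices that share a color in an equitable coloring.

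**Separation by mask bits.** Adjacency entries, unlike generic weights, can cancel. We therefore use the separation argument in the following form.

**Remark 2.1.** Suppose that $r$ affine equations depend nontrivially on pairwise disjoint sets of mask bits. Then all of them hold with probability at most $(1-\rho)^r$. To see this, fix all but one relevant bit in each equation.

**Canonical forms.** A *canonical labeling* numbers the vertices so that isomorphic graphs become equal. We use the following results of Babai (2016; 2019). Given a permutation group on $m$ points and a string indexed by these points, one can compute in time $\exp((\log m)^{O(1)})$:

- the stabilizer of the string;
- a canonical member of its orbit, and a group element that produces it.

**Lemma 2.2.** *Let $\Gamma\le\mathrm{Sym}(N)$ have orbits of size at most $m$, and let $X$ be a graph on $\{1,\dots,N\}$. A canonical member of the $\Gamma$-orbit of $X$, and an element producing it, can be computed in time $N^{O(1)}\exp((\log m)^{O(1)})$. In particular, colored graphs with color classes of size at most $m$ can be canonically labeled in this time.*

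All proofs are in Appendix A.

## 3 Graph Pruning and Canonical Labeling

**Theorem 3.1.** *There is a deterministic canonical labeling algorithm for all graphs with the following property. For every host $G$ and every $\rho\in(0,1/2]$, its running time on $H$ is*
$$n^{O(1)}\exp\big((\log(1/\rho))^{O(1)}\big)$$
*with probability $1-O(n^{-3})$. All implied constants are absolute, and the algorithm is given neither $G$ nor $\rho$.*

The time is thus polynomial whenever $\rho\ge\exp(-(\log n)^{c})$, for an absolute constant $c>0$.

The algorithm has an integer parameter $s\ge2$, from which we derive
$$t=s^8,\qquad \Delta=s^9,\qquad \lambda=\lceil3\log_2s\rceil,\qquad a=32(\lambda+6),$$
$$M=\Delta^{a+2},\qquad T=M^{\lambda+5},\qquad b=T^{2\lceil\log_2T\rceil+4}.$$
All of these are $\exp(O(\log^6s))$. In Lemmas 3.2–3.5 we take
$$s=\lceil20\rho^{-1}\ln n\rceil$$
and assume that $n$ exceeds an absolute constant.

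A vertex is *heavy* if its degree in $H$ exceeds $t$, and *light* otherwise. Let $L$ be the subgraph of $H$ induced by the light vertices. Its components are called *cells*, and a cell is *big* if it has more than $T$ vertices. For a cell $K$, let $N(K)$ be its set of heavy neighbors in $H$.

A vertex is a *hub* if its degree in $G$ exceeds $t$. Every heavy vertex is a hub. Hubs are used only in the analysis.

**The reach of a collision.** Let $P$ be the diagonal projection onto the light vertices. For $u\neq u'$, consider the smallest real vector space that contains $\delta_u-\delta_{u'}$ and is invariant under $A$ and $AP$. Let $Q(u,u')$ be the union of the supports of its vectors. Let $Z(u,u')$ be the set of hubs in $N_G[Q(u,u')]$.

**Lemma 3.2.** *With probability $1-O(n^{-3})$, for all $u\sim u'$, the set $Z(u,u')$ has at most $s+1$ elements and at most $n^5$ permutations that preserve degrees in $H$.*

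A colliding vertex can still have many light neighbors. However, almost all of their cells attach to the same few hubs.

**Lemma 3.3.** *With probability $1-O(n^{-3})$, for all heavy $u\sim u'$, all but at most $2s^2$ of the cells $K$ adjacent to $u$ satisfy $N(K)\subseteq Z(u,u')$.*

**A relational coloring.** Start by coloring each vertex by its degree. If $v$ lies in a big cell, append the canonical form of the first ball $B_L(v,r)$ with more than $T$ vertices. This ball has at most $(t+1)T$ vertices.

Given a coloring, let $H^\circ$ be $H$ without those heavy vertices whose color is unique. Apply a round of 1-RWL with the relations $E(H)$ and
$$\{(x,y):\operatorname{dist}_{H^\circ}(x,y)\le j\},\qquad 0\le j<n.$$
Rename the colors by sorted rank, recompute $H^\circ$, and repeat until the partition is stable. Call the final coloring $\chi$. It is isomorphism-invariant, and equitable for all the relations defined by the final $H^\circ$.

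**Lemma 3.4.** *With probability $1-O(n^{-3})$, every class of $\chi$ that meets a big cell has at most $b$ vertices.*

**Tame graphs.** Write $N^\circ(K)=N(K)\cap V(H^\circ)$. For a heavy vertex $u$ of $H^\circ$, let $Z^*(u)$ consist of $u$ and all heavy $z\in V(H^\circ)$ such that more than $2s^2$ cells are adjacent to both $u$ and $z$.

We say that $u$ *absorbs* a cell $K$ if $u\in N^\circ(K)\subseteq Z^*(u)$. For a component $D$ of $H^\circ$, let $D^*$ be $D$ without its absorbed cells. We call $H$ *$s$-tame* if:

1. no color occurs more than $bT^3$ times in any cell or in any $D^*$;
2. each $Z^*(u)$ has at most $s+1$ elements and at most $n^5$ color-preserving permutations.

**Lemma 3.5.** *If the conclusions of Lemmas 3.2–3.4 hold, then $H$ is $s$-tame.*

**Lemma 3.6.** *For every $s\ge2$, one can test $s$-tameness, and canonically label $s$-tame graphs, in time $n^{O(1)}\exp((\log s)^{O(1)})$.*

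The algorithm of Theorem 3.1 applies Lemma 3.6 with the least $s$ for which its input is tame.

## 4 Illustrations and Barriers

**Other random models.** Because the host is arbitrary, it may itself be random.

**Corollary 4.1.** *The time and probability bounds of Theorem 3.1 also hold for canonical labeling of*

1. *any random graph with independent edges whose probabilities are at most $1-\rho$;*
2. *the union of an arbitrary graph with $\mathbb G(n,\rho)$.*

The first part covers block models, Chung-Lu graphs and soft geometric graphs at every density, provided their edge probabilities stay away from one. Together with complementation, it contains the known theorem for $\mathbb G(n,p)$.

**Barriers.** Polynomially small pruning rates are as hard as the worst case.

**Proposition 4.2.** *Fix $\delta>0$. Suppose a deterministic canonical labeling algorithm runs within a fixed polynomial time bound with probability at least $1/2$, for every host, at $\rho=n^{-\delta}$. Then all graphs can be canonically labeled in polynomial time.*

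If $G$ has minimum degree above $t$, then 1-WL alone separates all vertices of $H$ with high probability. This follows from Lemma 3.2, since $Z(u,u')\supseteq N_G[u]$ for such a host. For general hosts, no fixed dimension suffices.

**Proposition 4.3.** *There are hosts such that, for every $\rho\le1/2$, with high probability $k$-WL fails to distinguish $H$ from some non-isomorphic graph, where $k=\Omega(\log n)$.*

## 5 Conclusion

Deleting a small random fraction of the edges makes any graph canonizable in polynomial time. Pruning can leave many symmetries, but each collision reaches few hubs, and big low-degree components have small color classes. These properties reduce the problem to groups with small orbits.

## References

- Anastos, M., Kwan, M., and Moore, B. Smoothed analysis for graph isomorphism. STOC, 2025.
- Babai, L. Graph isomorphism in quasipolynomial time. STOC, 2016. See also H. Helfgott, arXiv:1710.04574.
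- Babai, L. Canonical form for graphs in quasipolynomial time. STOC, 2019.
- Babai, L., Erdős, P., and Selkow, S. Random graph isomorphism. *SIAM J. Comput.* 9, 1980.
- Babai, L. and Luks, E. Canonical labeling of graphs. STOC, 1983.
- Barceló, P., Galkin, M., Morris, C., and Romero Orth, M. Weisfeiler and Leman go relational. LoG, 2022.
- Bollobás, B. Distinguishing vertices of random graphs. *Ann. Discrete Math.* 13, 1982.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.
- Czajka, T. and Pandurangan, G. Improved random graph isomorphism. *J. Discrete Algorithms* 6, 2008.
- *Deterministic graph isomorphism in $n^{o(\log n)}$ time.* arXiv:2612.39483, 2026.
- Gaudio, J., Rácz, M., and Sridhar, A. Average-case and smoothed analysis of graph isomorphism. *Ann. Appl. Probab.* 35, 2025.
- Isaev, M., Makai, T., McKay, B., Prałat, P., Tan, J., and Zhukovskii, M. Canonical labelling of random regular graphs. arXiv:2602.17567, 2026.
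- Kummer, L. et al. Weisfeiler and Leman go gambling: Why expressive lottery tickets win. ICML, 2025.
- Kummer, L., Moustafa, S., Ehrlich, A., Bause, F., Nennstiel, M., Wałęga, P., and Kriege, N. A unifying relational perspective on expressive lottery tickets. arXiv:2608.18819, 2026.
- Schweitzer, P. and Wiebking, D. A unifying method for the design of algorithms canonizing combinatorial objects. STOC, 2019.
- Spielman, D. and Teng, S.-H. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
- Verbitsky, O. and Zhukovskii, M. Canonical labelling of sparse random graphs. arXiv:2409.18109, 2024.

## Appendix A: Proofs

Put $\sigma=s+1$. We use the standard bound on binomial point probabilities,
$$\Pr[\mathrm{Bin}(m,1-\rho)=g]\le(m\rho(1-\rho))^{-1/2}\le\sqrt{s/m}.\tag{1}$$

We also use the following observation. For an equitable coloring of $H$, the vectors that sum to zero on every color class form a space invariant under $A$ and $P$. If $u$ and $u'$ have the same color, this space contains $\mu_0=\delta_u-\delta_{u'}$.

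### A.1 Proof of Lemma 2.2

Go through the pairs of $\Gamma$-orbits, including equal pairs, in a fixed order. The adjacencies between two orbits form a string of length at most $m^2$. Canonize this string under the current group and apply the resulting element to $X$. Then replace the group by the stabilizer of the canonical string. Elements and subgroups are lifted from the restricted action in polynomial time by the Schreier-Sims algorithm.

After each step, two equivalent inputs have the same current group, remain equivalent under it, and agree on all processed pairs. At the end they are equal. For colored graphs, sort the vertices by color and take the product of the symmetric groups on the classes. ∎

### A.2 Proof of Lemma 3.2

**Exploration.** Fix $u\neq u'$. Define
$$V_0=\mathbb R\mu_0,\qquad V_{j+1}=V_j+AV_j+APV_j,$$
and let $U_j$ be the union of the supports of the vectors in $V_j$. Then $Q(u,u')=U_n$.

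The space $V_{j+1}$ is determined by $V_j$ and the bits of the host edges meeting $U_j$. Let $\mathcal F_j$ record the bits of the edges meeting $U_{j-1}$, with $\mathcal F_0$ trivial. It determines $V_j$. Conditional on $\mathcal F_j$, all other bits keep their original independent distribution.

Put $N_{-1}=U_0$ and $N_j=N_G[U_j]$, so that $U_j\subseteq N_{j-1}$. Let $X_j$ be the set of hubs in $N_j\setminus N_{j-1}$, and put $k_j=\min(|X_j|,s)$. The set $X_j$ is determined by $\mathcal F_j$, and no edge meeting it is revealed in $\mathcal F_j$.

Let $E_j$ be the event that every vector of $V_{j+1}$ sums to zero on each degree class of $H$. This event is determined by $\mathcal F_{j+2}$. If $u\sim u'$, then every $E_j$ holds.

**One step.** We claim that
$$\Pr[E_j\mid\mathcal F_j]\le e^{-\rho k_j/2}.\tag{2}$$
Write $k=k_j$. Choose $\mu\in V_j$ with support exactly $U_j$, which a generic vector has. Choose distinct $x_1,\dots,x_k\in X_j$ and host edges $e_i=x_iy_i$ with $y_i\in U_j$. Let $d(v)$ be the degree of $v$ in $H-\{e_1,\dots,e_k\}$.

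First reveal the edges among the $x_i$. Apart from $e_i$, each $x_i$ still has at least $t/2$ unrevealed edges. These edge sets are disjoint, so the $d(x_i)$ are independent.

Call $i$ *fresh* if $|d(x_i)-d(x_l)|>2k$ for all $l<i$. By (1), given the earlier values, $i$ fails to be fresh with probability at most
$$k(4k+1)\sqrt{2s/t}\le1/2.$$
The number $f$ of fresh indices therefore satisfies $\mathbb E(1-\rho)^f\le(1-\rho/2)^k$.

Now reveal everything except the bits of $e_1,\dots,e_k$. If $v$ meets $m_v\ge1$ of these edges, its degree lies in $[d(v),d(v)+m_v]$. These intervals have total length $2k$. Hence each component $J$ of their union has length at most $2k$, and the values $d(x_i)$ with $i$ fresh lie in different components.

For each $J$, the set $\{v:\deg_H(v)\in J\}$ does not depend on the remaining bits. Since $\mu(x_i)=0$, the event $E_j$ forces
$$0=\sum_{v:\,\deg_H(v)\in J}(A\mu)(v)=c_J+\sum_{i:\,d(x_i)\in J}\mu(y_i)\,\xi_{e_i},$$
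where $c_J$ is already determined. Every $\mu(y_i)$ is nonzero. Remark 2.1 bounds the probability of these equations by $(1-\rho)^f$, which proves (2).

**All steps.** Let $j$ range over the indices of one parity in $\{0,\dots,n\}$. Successive conditioning and (2) give
$$\mathbb E\prod_j\mathbf 1_{E_j}\,e^{\rho k_j/2}\le1.$$
If $|Z(u,u')|\ge s+2$, then $\sum_jk_j\ge s$, so one parity contributes at least $s/2$. By Markov's inequality,
$$\Pr\big[u\sim u',\ |Z(u,u')|>\sigma\big]\le2e^{-\rho s/4}\le2n^{-5}.$$

**Repeated degrees.** List the hubs among $u,u'$, then those of $X_0,X_1,\dots$, stopping after $\sigma$ vertices. Run the exploration again, but before revealing the edges at $U_j$, reveal those at each newly listed vertex, one vertex at a time.

When its turn comes, a listed vertex has at most $\sigma$ revealed edges. By (1), it repeats the degree of an earlier listed vertex with conditional probability at most $\sigma\sqrt{2s/t}\le\sigma^{-2}$. So at least $h$ repeats occur with probability at most $\binom\sigma h\sigma^{-2h}\le\sigma^{-h}$.

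Take $h=\lceil5\log_\sigma n\rceil$. Except with probability $n^{-5}$, the degree multiplicities $n_i$ in the list then satisfy
$$\prod_i n_i!\le\sigma^{\sum_i(n_i-1)}\le\sigma^{h-1}\le n^5.$$
A union bound over $u,u'$ finishes the proof. ∎

### A.3 Proof of Lemma 3.3

Fix distinct hubs $u,u'$, and let $E_u$ be the set of host edges from $u$ to non-hubs. Reveal all other bits. Non-hubs are always light, so this determines which vertices other than $u$ are heavy. Treating $u$ as heavy, it also determines the cells and the sets $N(K)\setminus\{u\}$.

For each cell $K$, let $A_K$ be its adjacency matrix. By the Perron-Frobenius theorem, $A_K$ has a strictly positive eigenvector $\varphi_K$ whose eigenvalue is simple. Consider the equation
$$\sum_{y\in K}\varphi_K(y)\,(A\mu_0)(y)=0.\tag{3}$$

Fix a set $Z\ni u$ of at most $\sigma$ vertices. Let $\mathcal K(Z)$ be the set of cells that meet an edge of $E_u$ and satisfy $N(K)\not\subseteq Z$. This family is already determined, and its equations (3) depend nontrivially on disjoint sets of bits.

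If $|\mathcal K(Z)|\ge s^2$, all these equations hold with probability at most $(1-\rho)^{s^2}\le n^{-20s}$. There are at most $n^{s+3}$ choices of $(u,u',Z)$. We may therefore assume that this never happens, and also that the conclusion of Lemma 3.2 holds.

Now let $u\sim u'$ be heavy and put $Z=Z(u,u')$. Suppose that (3) fails for $K$, and let $\nu$ be the restriction of $A\mu_0$ to $K$. Since $A_K$ is symmetric and $\langle\varphi_K,\nu\rangle\ne0$, the span of the vectors $A_K^i\nu$ contains $\varphi_K$. Moreover, $A_K^i\nu$ is the restriction of $(AP)^iA\mu_0$ to $K$. Hence $K\subseteq Q(u,u')$, and so $N(K)\subseteq Z$.

Thus (3) holds throughout $\mathcal K(Z)$, which gives $|\mathcal K(Z)|<s^2$. A cell that is adjacent to $u$ but meets no edge of $E_u$ contains a hub adjacent to $u$. Such a hub lies in $Z$, so there are at most $\sigma\le s^2$ of these cells. ∎

### A.4 Proof of Lemma 3.4

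We need two auxiliary statements. The first bounds how many small balls can overlap.

**Lemma A.1.** *In a graph of maximum degree at most $\Delta$, fix a vertex $z$ and integers $r,m\ge1$. At most $(r+1)\Delta m^{\lceil\log_2r\rceil}$ vertices are centers of a ball that contains $z$, has radius at most $r$, and has at most $m$ vertices.*

*Proof.* Let $\alpha(d)$ count the vertices $v$ with $\operatorname{dist}(v,z)=d$ and $|B(v,d)|\le m$. Then $\alpha(0)\le1$ and $\alpha(1)\le\Delta$.

For $d\ge2$, put $d'=\lceil d/2\rceil$. Given such a $v$, let $w$ lie on a shortest path from $z$ to $v$, at distance $d'$ from $z$. Then $v\in B(w,d')\subseteq B(v,d)$, so $w$ is counted by $\alpha(d')$. It follows that $\alpha(d)\le m\,\alpha(d')$. Iterate, and sum over $d\le r$. ∎

The second says that no large ball has a likely isomorphism type.

**Lemma A.2.** *Let $H'$ be obtained by pruning a host of maximum degree at most $\Delta$. Let $F$ be a connected rooted graph with $T<|F|\le(\Delta+1)T$, whose largest distance from the root is $r$. Then for every vertex $u$,*
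$$\Pr[B_{H'}(u,r)\cong F]\le2e^{-s^2}.$$

*Proof.* The *profile* of a vertex is the sequence $(g_i)$, where $g_i$ counts the edges between its spheres of radii $i$ and $i+1$. Under breadth-first exposure, each $g_i$ is conditionally binomial. By (1) and Remark 2.1, a prescribed positive initial segment has probability at most
$$\prod_i\min\big(1-\rho,\sqrt{s/g_i}\big).\tag{4}$$
If $r\ge s^3$, this already proves the lemma. Assume that $r<s^3$.

*Choosing a level.* Fix a breadth-first tree of $F$. At least $T/(1+\Delta M)$ vertices have a subtree of size at least $M$, because every other vertex lies in a smaller subtree hanging from one of them. Hence some level $j+1\ge1$ contains at least $M^{\lambda+3}$ such vertices. Each of them has at least $(M-1)/r\ge\Delta^a$ descendants on a single later level.

Reveal the edges meeting $B_{H'}(u,j-1)$, or nothing if $j=0$. This determines the vertex set $U$ of $B_{H'}(u,j)$ and the sphere $S$ of radius $j$. We may assume that $|U|\le|F|$. Let $X$ be the set of host neighbors of $S$ outside $U$. Then
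$$|X|\le N:=M^{\lambda+6}.$$
The graph $H''=H'-U$ and the edges between $S$ and $X$ are still unrevealed.

*Labels.* For $x\in X$, consider its profile in $H''$, and let $i$ be the first index with $g_i\ge\Delta^a$. If this index exists and $i\le r-j-2$, give $x$ the *label* $(g_0,\dots,g_i)$ and the *territory* $B_{H''}(x,i+1)$. A territory has at most $r\Delta^a+\Delta^{a+1}\le M$ vertices.

We have $g_0\le\Delta$ and $g_{l+1}\le\Delta g_l$. So a label has at least $a$ entries, and its last $a$ entries are at least $\Delta,\Delta^2,\dots,\Delta^a$, respectively. By (4), any fixed label has probability at most
$$\prod_{l=1}^a\sqrt{s/\Delta^l}\le\Delta^{-a^2/8}\le N^{-2}.$$
The same bound holds after deleting any fixed set of vertices.

Let $\mathcal E$ be the event that some $k=s^2+2$ vertices of $X$ have equal labels and disjoint territories. Fix $k$ candidates and expose their territories in turn. The earlier labels and territories depend only on edges that meet those territories. If the next territory avoids them, deleting them leaves its label unchanged. Consequently,
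$$\Pr[\mathcal E]\le N^kN^{-2(k-1)}\le e^{-s^2}.$$

*Many labels give many equations.* Suppose that $B_{H'}(u,r)\cong F$ and that $\mathcal E$ fails. By the choice of $j$, at least $M^{\lambda+3}$ vertices of $X$ are labeled. By Lemma A.1, a territory meets at most $M(r+1)\Delta M^\lambda\le M^{\lambda+2}$ territories. If fewer than $s^3$ labels occurred, a greedy choice would give $M/s^3\ge k$ disjoint territories with the same label. So at least $s^3$ labels occur on $X$.

The labels of the vertices at level $j+1$ are determined by $B_{H'}(u,r)$. Thus $F$ prescribes, for each label, the number of edges from $S$ to vertices with that label. Given $H''$, these are at least $s^3$ nontrivial equations in disjoint sets of bits. They all hold with probability at most $(1-\rho)^{s^3}\le e^{-s^2}$. ∎

**Proof of Lemma 3.4.** Call the first ball around a vertex that has more than $T$ vertices its *test ball*. By a Chernoff bound, every light vertex has host degree at most $\Delta$, except with probability $ne^{-\Delta/16}$. Assume this and the conclusion of Lemma 3.2.

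Suppose that $\chi(u)=\chi(u')$ and that their test balls in $L$ are disjoint. The balls have a common radius $r$. Let $v$ be at $L$-distance $i\le r$ from $u$. No walk of length $i$ in $L$ joins $u'$ to $v$, so $((AP)^i\mu_0)(v)>0$. By symmetry, both balls lie in $Q(u,u')$.

The set $Y$ of hubs in the two balls therefore has at most $\sigma$ elements, each of host degree at most $\Delta$. Let $H_Y$ be the subgraph of $H$ induced by $Y$ and all non-hubs. It is an induced subgraph of $L$ containing both balls, so they are also the test balls of $u$ and $u'$ in $H_Y$.

For any fixed such $Y$, the graph $H_Y$ is a pruning of a fixed host of maximum degree at most $\Delta$. Condition on the test ball $F$ of $u$ in $H_Y$, which depends only on edges meeting $F$. A disjoint isomorphic ball around $u'$ is also a ball in $H_Y-V(F)$. By Lemma A.2, it occurs with probability at most $2e^{-s^2}$.

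There are at most $(n+1)^{s+3}$ choices of $(u,u',Y)$, and $s\ge40\ln n$. So with probability $1-O(n^{-3})$, the test balls of equally colored vertices always intersect.

A test ball has radius at most $T$ and at most $T^2$ vertices. Apply Lemma A.1 to each vertex of one test ball. The color class of its center has size at most
$$T^2(T+1)\Delta\,T^{2\lceil\log_2T\rceil}\le b.\qquad∎$$

### A.5 Proof of Lemma 3.5

For each heavy vertex $u$ of $H^\circ$, choose $u'\ne u$ of the same color and write $Z(u)=Z(u,u')$. This set contains $u$ and all its heavy neighbors. Call a cell adjacent to $u$ *exceptional* for $u$ if $N(K)\not\subseteq Z(u)$.

There are at most $2s^2$ exceptional cells, so $Z^*(u)\subseteq Z(u)$. Condition 2 of tameness follows from Lemma 3.2.

A cell adjacent to $u$ that $u$ does not absorb is either exceptional or adjacent to a heavy vertex of $H^\circ$ in $Z(u)\setminus Z^*(u)$. Hence
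$$u\text{ is adjacent to at most }2s^2(\sigma+1)\le T\text{ cells that it does not absorb.}\tag{5}$$

**Distances.** Let $x\ne x'$ be equally colored vertices of $H^\circ$. The vectors $A^i(\delta_x-\delta_{x'})$ sum to zero on every class, so they vanish on the deleted vertices. They can therefore be computed inside $H^\circ$.

If $\operatorname{dist}_{H^\circ}(x,v)\ne\operatorname{dist}_{H^\circ}(x',v)$, taking $i$ to be the smaller distance shows that $v\in Q(x,x')$. Thus
$$\text{at most }\sigma\text{ heavy vertices have different }H^\circ\text{-distances from }x\text{ and }x'.\tag{6}$$

**Heavy classes.** Let $C$ be a heavy color class in $H^\circ$. We show that each component contains at most $2\sigma b\le bT$ members of $C$. Put
$$C_j(x)=\{v\in C:\operatorname{dist}_{H^\circ}(x,v)\le j\}.$$
If all these sets have size at most $2\sigma$, we are done. Otherwise take the least $j$ for which some $x$ has $m:=|C_j(x)|>2\sigma$. Then $j\ge1$.

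Suppose first that $C_{j-1}(y)\neq\emptyset$ for some $y$ in a big cell. By equitability, the sets $C_{j-1}(y')$ with $\chi(y')=\chi(y)$ cover $C$. Lemma 3.4 and the minimality of $j$ give $|C|\le2\sigma b$.

Suppose now that there is no such $y$. We find a set $W$ with $|W|\le T^2$ and
$$C_j(x)\subseteq\{x\}\cup\bigcup_{w\in W}C_{j-1}(w).$$
If $x$ is light, take its neighbors in $H^\circ$. If $x$ is heavy, take the vertices of $Z(x)\setminus\{x\}$ in $H^\circ$, together with the vertices of all its exceptional cells that are not big.

To check the second case, follow a shortest path from $x$ to another member of $C_j(x)$. Its first step cannot enter a big cell. If it goes to a heavy vertex or an exceptional cell, it meets $W$ at once. If it enters any other cell, it leaves that cell through $Z(x)\setminus\{x\}$.

It follows that $m\le1+2\sigma T^2$. Let $X$ be the color class of $x$. By equitability, the sets $C_j(x')$ with $x'\in X$ all have size $m$, and each member of $C$ lies in $m|X|/|C|$ of them. The average of $|C_j(x)\cap C_j(x')|$ over $x'\in X$ is therefore $m^2/|C|$. By (6), each intersection has size at least $m-\sigma\ge m/2$. Hence $|C|\le2m\le2\sigma b$.

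**Light classes.** A color occurs at most $\max(b,T)=b$ times in any cell, and a color that meets a big cell occurs at most $b$ times in total. It remains to consider the other light colors in $D^*$, where $D$ contains a heavy vertex.

A vertex of such a color has a path through light vertices to a heavy vertex of $D$, say of color $c$. By equitability, every vertex of the same color has a walk with the same color sequence. So each cell of $D^*$ containing this color is adjacent to one of at most $bT$ vertices of color $c$. By (5), there are at most $bT^2$ such cells, each with at most $T$ vertices. This proves condition 1. ∎

### A.6 Proof of Lemma 3.6

Lemma 2.2 computes the initial colors within the time bound. The remaining steps in computing $\chi$ and testing tameness are polynomial.

Append to the color of each vertex of $H^\circ$ the colors of its deleted neighbors. By equitability, this does not change the partition. The deleted vertices have distinct colors, so it suffices to canonically label each colored component $D$ of $H^\circ$ and sort the results.

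**Absorbed cells.** Let $u\in D$ be heavy, and put $k=|Z^*(u)|$. Enumerate the at most $n^5$ bijections $\theta:Z^*(u)\to\{1,\dots,k\}$ that list the colors in order.

For each $\theta$, extend the color of every vertex in a cell absorbed by $u$ by the $\theta$-numbers of its neighbors in $Z^*(u)$. Canonize each of these cells by Lemma 2.2. The *code* of $\theta$ consists of the color list of $Z^*(u)$ and the sorted list of these canonical forms.

Let $\tau_u$ be the least code, and $\Theta_u$ the set of bijections attaining it. Let $\Gamma_\tau$ be the group of renumberings of $\{1,\dots,k\}$ that preserve a code $\tau$. Then $\Theta_u=\Gamma_{\tau_u}\theta$ for every $\theta\in\Theta_u$, so we can list $\Gamma_{\tau_u}$ explicitly.

**The remaining graph.** Append $\tau_u$ to the color of each heavy $u$. Number the vertices of $D^*$ by color, breaking ties arbitrarily. For each heavy $u$, choose any $\theta_u\in\Theta_u$, add new vertices $(u,1),\dots,(u,k)$, and join $(u,i)$ to $\theta_u^{-1}(i)$. Number the new vertices lexicographically after the old ones, and call the resulting graph $X$.

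Let $\Gamma$ be generated by:

- the color-preserving permutations of $V(D^*)$, where each $u$ carries its new vertices along;
- for each heavy $u$, the group $\Gamma_{\tau_u}$ acting on the new vertices of $u$.

This group depends only on the sorted color list, and its orbits have size at most $\sigma bT^3$. The $\Gamma$-orbit of $X$ consists exactly of the graphs obtained by varying our arbitrary choices. It is therefore an isomorphism invariant of $D$, and Lemma 2.2 selects a canonical member.

That member and the color list determine a labeled copy of $D$. Indeed, whether $u$ absorbs $K$ depends only on $N^\circ(K)$. For each neighborhood that occurs, read the cells with that neighborhood from the code of the first vertex absorbing them. The edges at the new vertices say where to attach these cells. Composing the labelings already computed gives an isomorphism from $D$ to this copy. ∎

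### A.7 Proof of Theorem 3.1

Try $s=2,3,\dots$ until the input is $s$-tame, then apply Lemma 3.6. Every graph is $s$-tame once $s\ge n$, and the least such $s$ is an isomorphism invariant. The algorithm is therefore correct on all inputs.

By Lemmas 3.2–3.5, with probability $1-O(n^{-3})$ it stops by $s_0=\lceil20\rho^{-1}\ln n\rceil$. Its time is then $n^{O(1)}\exp((\log s_0)^{O(1)})$. For every constant $c\ge1$,
$$(\log s_0)^c=O\big((\log(1/\rho))^c+(\log\log n)^c\big),$$
and the second term contributes only a factor $n^{o(1)}$. ∎

### A.8 Proofs for Section 4

**Corollary 4.1.** For the first part, let $p_e$ be the edge probabilities. Sample a host with probabilities $p_e/(1-\rho)$, prune it at rate $\rho$, and apply Theorem 3.1 conditionally on the host. For the second, the complement of $G\cup\mathbb G(n,\rho)$ is a pruning of the complement of $G$. ∎

**Proposition 4.2.** Pad a $k$-vertex graph with isolated vertices until it has $n=\lceil(2k^2)^{1/\delta}\rceil$ vertices. Pruning leaves it unchanged with probability at least $3/4$. So the algorithm must meet its time bound on the padded graph itself. Removing the padding gives a canonical labeling of the original graph. ∎

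**Proposition 4.3.** We use the many-copies device of Anastos et al. (2025). Cai et al. (1992) construct connected non-isomorphic graphs $F_k,F_k'$ with $O(k)$ edges that $k$-WL does not distinguish. Choose $k=\Theta(\log n)$ so that $F_k$ has at most $\frac12\log_2n$ edges. Let $G$ consist of $\Omega(n/\log n)$ copies of $F_k$ and isolated vertices.

Each copy survives intact, independently, with probability at least $n^{-1/2}$. So with high probability one does. Replacing it by $F_k'$ changes the multiset of component types but preserves $k$-WL equivalence. ∎

## Appendix B: Assumptions and Limitations

**Assumptions.** The host is chosen before the mask, and the mask bits are independent. The algorithm relies on Babai's string isomorphism and canonization theorems as stated in Section 2.

**Limitations and scope.** The time bound holds with high probability, and we do not claim it in expectation. The constants are far too large for practical use. Vertex deletion and dependent masks are not covered.

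Gaudio et al. (2025) allow much smaller noise rates on their restricted class, as do Anastos et al. (2025) for flips. Theorem 3.1 does not subsume those ranges. By Proposition 4.2, reaching them for one-sided noise on all graphs would solve the worst-case problem.
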